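# Stabilization of unstable difference equations by arbitrarily small and slow modulations of the delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a modulation of the delays of a linear continuous-time difference equation can stabilize, in $L_2$, an exponentially unstable system, even when its amplitude and speed are arbitrarily small. We work under a spanning assumption, satisfied by scalar equations with at least two nonzero terms and by generic tuples of at least two matrices. We give a necessary and sufficient condition for stabilization by such open-loop modulations, possibly random, with robustness in the mean to small time-varying delay errors. It consists of a linear matrix inequality, the absence of nonzero constant solutions, and a condition on invariant cones. It does not depend on the delays and does not require nominal stability. When it holds, a deterministic periodic $C^1$ modulation also stabilizes the system for all small constant delay errors. The proofs give no bound on the period or on the overshoot.

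## 1. Introduction

We consider the continuous-time difference equation

$$x(t)=\sum_{k=1}^N A_k\,x(t-r_k),\tag{1}$$

where $x(t)\in\mathbb R^n$, the matrices $A_k$ are real and the delays $r_k$ are positive. We also consider the systems obtained by modulating its delays,

$$x(t)=\sum_{k=1}^N A_k\,x\big(t-r_k-d_k(t)\big).\tag{2}$$

Such equations arise from networks of conservation laws and from neutral systems. For constant delays, the Hale–Silkowski criterion [1, 2] tells when stability survives small delay errors. In the scalar case it reads $\sum|A_k|<1$. Carvalho [3] gave Lyapunov–Krasovskii conditions in the form of a linear matrix inequality (LMI). Damak, Di Loreto, Lombardi and Andrieu [4] extracted decay rates from them and extended them to slowly varying delays. Variable delays are also studied in [5–8], and variable matrices in [9, 10].

In these works the variation is imposed on the system. It can also be chosen. For retarded equations, a fast modulation of fixed amplitude acts as a distributed delay and may stabilize [11, 12]. In finite dimension, sufficiently strong vibrations or noise can stabilize a system with negative trace [13, 14].

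We ask what can be achieved when both $d$ and $\dot d$ are arbitrarily small. One would expect an unstable root of (1) to survive such a perturbation, but in general it does not. For instance, take any scalar equation with $N\ge2$ nonzero coefficients, one of which is negative, such that

$$\sum_k A_k^2<1,\qquad \sum_k A_k\neq1 .$$

Whatever its delays, and however unstable it is, an arbitrarily small and slow periodic modulation makes it exponentially stable in $L_2$. Under a generic spanning assumption, Theorem 1 gives the exact condition for robust stabilization in the multivariable case. Theorem 2 gives the best decay rate when there is no invariant cone and no nonzero constant solution.

The proof has three parts.

1. A random modulation damps the high frequencies and leaves finitely many unstable modes. This auxiliary estimate is akin to the spectral gaps of [17, 18]. Its proof adapts the trace method for random signings of graphs [19, 20].
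2. Small modulations can steer any given state exactly into any closed subspace of finite codimension. This is the central step. It exploits the separation of delayed paths by variable delays, which was used in [6] to produce instability.
3. Steering is used to average the unstable exponents with infinitely many stable ones. The argument with exterior powers comes from the finite-dimensional theory of Bochi and Viana [15]; see also [16].

Section 2 contains basic properties and definitions. Section 3 states the results and identifies the obstructions. The stabilizing modulation is obtained in Section 4 and made robust in Section 5. The high-frequency estimate is proved in the Appendix.

We write $\rho(A)$ for the spectral radius and $A^\top$ for the transpose. For a word $w=k_1\cdots k_l$ of length $|w|=l$, we set $A_w=A_{k_1}\cdots A_{k_l}$. The *content* of $w$ is the vector of $\mathbb N^N$ that counts its letters. A finite family *positively spans* a space if its nonnegative combinations fill that space. This property is stable under small perturbations. The $BV$ norm is the supremum norm plus the total variation.

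## 2. Difference equations with modulated delays

### 2.1. Properties of the solutions

A *modulation* is a function $d\in C^1(\mathbb R,\mathbb R^N)$, with size

$$\|d\|_{C^1}=\max_k\,\sup_t\,\max\big(|d_k(t)|,|\dot d_k(t)|\big).$$

In (2), this size is always at most $\frac12\min(1,r_1,\dots,r_N)$. The maps $\phi_k(t)=t-r_k-d_k(t)$ are then increasing diffeomorphisms. We put $T_kf=f\circ\phi_k$, $\phi_w=\phi_{k_l}\circ\dots\circ\phi_{k_1}$ and $T_wf=f\circ\phi_w$.

Fix $R\ge1+\max r_k$, and let $U_d(t,s)$ be the evolution operator of (2) on $X=L_2([-R,0[,\mathbb R^n)$. Decay rates do not depend on the choice of $R$.

For $\mu\in\mathbb R$, the function $y=e^{\mu t}x$ satisfies on $[0,T[$

$$y=\mathcal By+f,\qquad \|f\|\le C\|x_0\|,\tag{3}$$

where $x_0$ is the initial state and $\mathcal B$ is the compression to $L_2([0,T[)$ of

$$\mathcal A_\mu=\sum_k e^{\mu(r_k+d_k)}A_kT_k .$$

By causality, $\mathcal B$ is nilpotent and $\mathcal B^p$ is the compression of $\mathcal A_\mu^p$.

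Composition with a homeomorphism preserves total variation. Also $\|f\circ\phi_k-f\circ\tilde\phi_k\|_{L_1}\le C\|\phi_k-\tilde\phi_k\|_\infty\|f\|_{BV}$. Hence $U_d(T,0)$ is bounded on $X$ and on $BV$, uniformly in $d$, and

$$\|U_d(T,0)v-U_{\tilde d}(T,0)v\|\le C_T\,\|d-\tilde d\|_\infty^{1/2}\,\|v\|_{BV}.\tag{4}$$

### 2.2. Stabilizability

**Definition 1.** A rate $\mu\in\mathbb R$ is *achievable at size* $\varepsilon$ if there are a random modulation $d$ with $\|d\|_{C^1}\le\varepsilon$ and constants $C,\eta_0>0$ such that

$$\mathbb E\,\|U_{d+\eta}(t,0)\|\le Ce^{-\mu t},\qquad t\ge0,$$

for every deterministic error $\eta$ with $\|\eta\|_{C^1}\le\eta_0$. System (1) is *robustly stabilizable by small modulations* if, for every $\varepsilon>0$, some positive rate is achievable at size $\varepsilon$.

The modulation uses no measurement of the state. The error may vary in time, but may not depend on the realization of $d$. By the Borel–Cantelli lemma, a positive rate implies almost sure exponential decay of the operator norm.

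## 3. Stabilizability analysis

### 3.1. Necessary and sufficient conditions

**Assumption (H).** We have $N\ge2$, no $A_k$ is zero, and for some $\nu\ne0$ the products $A_w$ of content $\nu$ span $\mathbb R^{n\times n}$.

The spanning condition is automatic for $n=1$. In general, (H) holds outside a proper algebraic set. To see this, one example suffices. Let $A_1$ be diagonal with distinct positive entries, and let $A_2$ have no zero entry. As $j\to\infty$, the normalized products $A_1^aA_2A_1^{j-a-b}A_2A_1^b$, $0\le a,b<n$, converge to a basis, by Vandermonde's determinant.

An *invariant cone* is a closed convex cone $\mathcal K\neq\{0\}$ that contains no line and satisfies $A_k\mathcal K\subset\mathcal K$ for all $k$.

**Theorem 1.** *Under (H), system (1) is robustly stabilizable by small modulations if and only if the following three conditions hold:*

*(i) there is $P>0$ such that $\sum_kA_k^\top PA_k-P<0$;*

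*(ii) $\det\big(I-\sum_kA_k\big)\neq0$;*

*(iii) there is no invariant cone, or $\rho\big(\sum_kA_k\big)<1$.*

*In that case, there are also deterministic periodic modulations of arbitrarily small size that give exponential stability in $X$ for all sufficiently small constant delay errors.*

Condition (i) is what remains of the LMI of [3, 4] when its off-diagonal blocks are deleted.

Under (H), let $\mu_*$ be the unique real number such that

$$\rho\Big(\sum_ke^{2\mu_*r_k}A_k\otimes A_k\Big)=1 .$$

By Perron–Frobenius theory on the cone of positive semidefinite matrices, $\mu<\mu_*$ if and only if

$$\sum_ke^{2\mu r_k}A_k^\top PA_k-P<0\quad\text{for some }P>0.\tag{5}$$

**Theorem 2.** *Assume (H) and (ii), and suppose that there is no invariant cone.*

*(a) Every $\mu<\mu_*$ is achievable at every size $\varepsilon>0$. Moreover, there are a periodic modulation $d$ of size at most $\varepsilon$ and constants $C,\eta_0>0$ such that*

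$$\|U_{d+\eta}(t,s)\|\le Ce^{-\mu(t-s)},\qquad t\ge s,$$

*for all constant errors $\eta$ with $\max|\eta_k|\le\eta_0$.*

*(b) A rate $\mu>\mu_*$ is not achievable at any sufficiently small size.*

**Example 1.** The equation $x(t)=-0.6\,x(t-1)-0.6\,x(t-3)$ is exponentially unstable, since $z^3+0.6z^2+0.6$ has a root below $-1$. It satisfies the conditions of Theorem 1. So does the equation with $N\ge2$ coefficients equal to $-0.9/\sqrt N$. For delays close enough to $1$, its nominal growth rate is close to $\log(0.9\sqrt N)$, which is arbitrarily large.

**Example 2.** Take the coefficients $0.6$, $0.6$ and $\pm0.001$. For either sign and any constant delays, there is a positive real characteristic root. With the plus sign, no modulation stabilizes the system. With the minus sign, arbitrarily small ones do.

**Example 3.** A system of $n\ge2$ transport equations with boundary matrix $G$ corresponds to $A_k=Ge_ke_k^\top$. If $G$ is invertible and has no zero entry, (H) holds with $\nu=(2,\dots,2)$. Conditions (i) and (ii) become $\rho\big((G_{ij}^2)\big)<1$ and $\det(I-G)\ne0$. An invariant cone exists exactly when a change of signs of the coordinates makes all entries of $G$ positive.

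### 3.2. The obstructions

Let $\omega(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\omega=0$ elsewhere. Its integer translates sum to $1$. With independent variables $\theta_{k,l,i}$, uniform on $[-1,1]$, define

$$\xi_k(t)=\sum_{l\ge1}a_l\sum_{i\in\mathbb Z}\theta_{k,l,i}\,\omega(2^lt-i),\qquad a_l=\frac{2^{-l}}{10\,l^2}.\tag{6}$$

We call $l$ the *level*. The function $\xi$ is $C^1$, with $|\xi_k|\le0.1$ and $|\dot\xi_k|\le0.6$.

**Lemma 1.** *Fix a modulation $d$ and $\kappa>0$. Suppose that constants $c_k>0$ satisfy $\rho(\sum c_k^2A_k\otimes A_k)\ge1$, and that $c_k\le e^{\mu(r_k+d_k+\kappa\xi_k)}$ always holds. Then, almost surely, $\|U_{d+\kappa\xi}(T,0)\|\ge ce^{-\mu T}$ for all $T\ge R$, with $c>0$ independent of $d$ and $\xi$.*

*Proof.* We first show that $\mathbb P(\phi_v(t)=\phi_w(t))=0$ for fixed $t$ and distinct words $v,w$. This is clear if one word is a prefix of the other. Otherwise write $v=ukv'$ and $w=uk'w'$, with $k\ne k'$.

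Take a coefficient $\theta=\theta_{k,l,i}$ whose bump is positive on an interval $Z$ shorter than all delays. A path visits $Z$ at most once, so the event $\phi_u(t)\in Z$ does not depend on $\theta$. On this event, $\phi_w(t)$ does not depend on $\theta$, while $\phi_v(t)$ is strictly monotone in $\theta$. Countably many such intervals cover $\mathbb R$, which proves the claim. By Fubini's theorem, almost surely the points $\phi_w^{-1}(s)$ are distinct for almost every $s$.

For $t\ge0$, we have $x(t)=\sum_{w\in\mathcal W(t)}A_wx(\phi_w(t))$, where $\mathcal W(t)$ consists of the paths from $t$ stopped at their first negative time. Choose $Y\ge0$, $Y\ne0$, with $\sum c_k^2A_kYA_k^\top\ge Y$. Iterating this inequality along $\mathcal W(t)$ gives, for the Frobenius norm,

$$\sum_{w\in\mathcal W(t)}\|A_w\|_F^2\ge c'e^{-2\mu t}.$$

Integrate over $[T-R,T]$ and substitute $s=\phi_w(t)$ in each term. For almost every $s\in[-R,0[$, the new integrand equals

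$$\lim_{\delta\to0}\ \delta^{-1}\sum_{a=1}^n\|U_{d+\kappa\xi}(T,0)\,e_a1_{[s,s+\delta]}\|^2,$$

because the descendants of a narrow pulse have disjoint supports. This is at most $n\|U_{d+\kappa\xi}(T,0)\|^2$. ∎

*Proof of Theorem 2(b).* Choose $\mu_*<\mu_1<\mu$. At small sizes, Lemma 1 applies with $c_k=e^{\mu_*r_k}$ and the rate $\mu_1$. Given a random $d$, take $\xi$ independent of it and $\kappa\le\eta_0$ small. By Fubini's theorem, there is a deterministic error $\eta=\kappa\xi$ for which the lower bound holds for almost every $d$. ∎

*Proof of Theorem 1, given Theorem 2(a).* If (i) fails, the same argument with $c_k=1$ and $\mu=0$ excludes all positive rates. If (ii) fails, a nonzero constant solves (2) for every $d$.

Suppose that $\mathcal K$ is an invariant cone. By (H), it has nonempty interior. There is therefore $v\in\mathcal K\setminus\{0\}$ with $\sum A_kv=\rho(\sum A_k)v$. If $\rho(\sum A_k)\ge1$, the solution with constant initial value $v$ stays in $v+\mathcal K$ for every $d$. This closed set does not contain $0$, so (iii) is necessary.

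If $\rho(\sum A_k)<1$, take $v$ interior to $\mathcal K$ and $u$ interior to the dual cone. Then $\|A_w\|\le Cu^\top A_wv$, so $\sum_{|w|=p}\|A_w\|\le1/4$ for some $p$. Thus $\|\mathcal B^p\|\le1/2$ in (3), for a small $\mu>0$ and all small errors, and $d=0$ works.

If there is no invariant cone, (i) gives $\mu_*>0$ and Theorem 2(a) applies. ∎

## 4. Exponential stabilization

### 4.1. High frequencies

For $T\ge R+2$, let $\xi^{T}$ be the product of $\xi$ with a smooth cutoff supported in $]0,T[$. The cutoff takes values in $[0,1]$, equals $1$ on $[1,T-1]$, and has slope at most $2$ in absolute value. Thus $\|\xi^T\|_{C^1}\le1$.

**Proposition 1.** *Let $\mu$ satisfy (5). There are $\varepsilon_0>0$, independent of $R$, and $C_0$ with the following property. Given $T\ge R+2$, $\kappa\in\,]0,\varepsilon_0]$ and $\alpha>0$, there is $B$ such that, for each modulation $d$ of size at most $\varepsilon_0$, with probability at least $1-\alpha$,*

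$$U_{d+\eta+\kappa\xi^T}(T,0)=S+K,\qquad \|S\|\le C_0e^{-\mu T},\qquad\|K\|_{X\to BV}\le B,$$

*simultaneously for all constants $\eta\in[-\varepsilon_0,\varepsilon_0]^N$. The operators $S$ and $K$ depend on $\eta$.*

*Proof.* See the Appendix. ∎

The operator $K$ is compact, but it carries the nominal instability and may be very large. The rest of this section deals with it.

### 4.2. Choice of commensurate delays

Let $C_\nu$ be the convex cone generated by the products of content $\nu$. For a vector $m$ of positive integers with greatest common divisor $1$, put $C^i=\sum_{m\cdot\nu=i}C_\nu$. Call $m$ *good* if $C^i=\mathbb R^{n\times n}$ for all large $i$.

**Lemma 2.** *If (H) holds and there is no invariant cone, then there are vectors $hm$ arbitrarily close to $r$, with $h>0$ and $m$ good.*

*Proof.* Call $\nu\neq0$ *full* if $C_\nu$ spans $\mathbb R^{n\times n}$. Full contents form a semigroup $\Sigma$. If $\nu\in\Sigma$ and $C_{\nu'}\ne\{0\}$, then $2\nu+\nu'\in\Sigma$. Hence $\Sigma-\Sigma=\mathbb Z^N$, and $m\cdot\Sigma$ contains all large integers. It follows that $m$ is good as soon as one $C^i$ is the whole space.

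We use the following test.

$(*)$ If $B_j,B_j'\in C^{i_j}$ converge to nonzero matrices $Z$ and $-cZ$, with $c>0$, then $m$ is good.

Indeed, the matrices $\pm A_vZA_w$, with $v,w$ of a fixed full content, positively span $\mathbb R^{n\times n}$. This property passes to their approximations.

Suppose that no $m$ with direction near that of $r$ is good. Take $\nu_0\in\Sigma$. Choose $B$ interior to $C_{\nu_0}$, of spectral radius $1$, whose dominant eigenvalues are either one simple real eigenvalue or one simple conjugate pair.

In the second case, vary only the argument of this pair. We get $B_1,B_2\in C_{\nu_0}$ whose arguments, together with $2\pi$, are rationally independent. Along a subsequence, $B_1^j$ and $-B_2^j$ converge to the same spectral projection. This contradicts $(*)$.

After replacing $B$ by $B^2$ and $\nu_0$ by $2\nu_0$, we thus have $B^j\to vu^\top$, with $Bv=v$ and $u^\top v=1$. Put $f(A)=u^\top Av$. By $(*)$ applied to matrices $B^jAB^j$, the form $f$ does not take both signs on any $C^i$. Let $s(\nu)$ be its sign on $C_\nu$, whenever it does not vanish identically there.

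We have $f(AB)=f(A)$ and $f(AB^jA')\to f(A)f(A')$. Therefore $s(\nu+\nu_0)=s(\nu)$, and $s$ is multiplicative on $\Sigma$. Its restriction to $\Sigma$ extends to a character $\sigma:\mathbb Z^N\to\{\pm1\}$. Whenever $s(\nu)$ is defined, $s(\nu)=s(\nu+2\nu_0)=\sigma(\nu)$.

If $\sigma$ were trivial, the set $\{x:u^\top A_wx\ge0\text{ for all }w\}$ would contain $v$. By (H) it contains no line, so it would be an invariant cone. Hence $\sigma$ is nontrivial.

On $\Sigma$, the value $\sigma(\nu)$ depends only on $m\cdot\nu$. Thus $\sigma(\nu)=(-1)^{m\cdot\nu}$, which determines $m$ modulo $2$. But the direction of $r$ can be approximated with $m_1$ a large power of $2$ and $m_2$ odd, and also with these roles exchanged. This is a contradiction. ∎

Fix $\varepsilon>0$ and a good $m$ with $\max|hm_k-r_k|\le\varepsilon/4$. Take $R\in h\mathbb N$. A *signal* $g$ of duration $|g|\in h\mathbb N$ is a modulation of the delays $hm$, of size at most $\varepsilon/4$, with compact support in $]0,|g|[$. We also write $g$ for its evolution operator. Signals form a semigroup under concatenation.

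### 4.3. Steering one state

**Proposition 2.** *Assume that $m$ is good and that (ii) holds. For every $v\in X$ and every closed subspace $F\subset X$ of finite codimension, there is a signal $g$ with $gv\in F$.*

*Proof.* Take $h$ as the unit of time. Identify a state with the function

$$\mathbf x(s)=\big(x(s-1),\dots,x(s-R)\big)\in\mathbb R^{nR},\qquad s\in[0,1[.$$

One unmodulated step multiplies $\mathbf x(s)$ by the companion matrix $M=M_0+M_1+\dots+M_N$. Here $M_0$ shifts the blocks, and $M_k$ places $A_k$ times block $m_k$ in the first block. By (ii), $1$ is not an eigenvalue of $M$.

Call $y\in\mathbb R^{nR}$ *live* if $M^jy\ne0$ for all $j$. All nonzero vectors of $E=\operatorname{range}M^{nR}$ are live. We may assume that $M^jv\neq0$ for all $j$, since otherwise the zero signal works. We use two kinds of signals.

*Reparametrization.* Let $\psi$ be a smooth increasing diffeomorphism of $\mathbb R$ commuting with integer translations. Let $\chi$ be smooth, equal to $0$ near $]-\infty,0]$ and to $1$ on $[1,\infty[$. Put

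$$\Psi(t)=t+\chi(t/l)(\psi(t)-t).$$

For large $l$ this is a diffeomorphism. If $x^0$ is an unmodulated solution, then $x^0\circ\Psi$ solves the equation with delayed arguments $\Psi^{-1}(\Psi(t)-m_k)$. These differ from $t-m_k$ by $O(1/l)$ in $C^1$, and only on a compact subset of $]0,\infty[$.

So, for every large $j$, a signal of duration $j$ produces the state $x^0(j+\psi(\cdot))$. If $\psi(0)=0$, it acts by

$$\mathbf x\mapsto M^j\,\mathbf x\circ\psi.\tag{7}$$

*Splitting.* Let $\mathbf x$ be a step function whose jumps lie in $[1/4,3/4]$. Fix $\zeta\in C_c^\infty(]0,1[)$ equal to $1$ on $[1/8,7/8]$. During the $i$-th of $L$ steps, use the modulation $\delta\eta_{k,i}\zeta(s)$. For small $\delta>0$ this is a signal. With $\mathbf x$ extended by constants, it acts by

$$\mathbf x\mapsto\sum_{\pi\in\{0,\dots,N\}^L}M_\pi\,\mathbf x(\cdot-\delta\eta_\pi),\tag{8}$$

where $M_\pi=M_{\pi_L}\cdots M_{\pi_1}$, $\eta_\pi=\sum_i\eta_{\pi_i,i}$ and $\eta_{0,i}=0$. We can choose the $\eta_{k,i}$ so that the $\eta_\pi$ are distinct and any prescribed one is the largest.

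Suppose that $C^i$ is the whole space for $i\ge i_0$, and take $L=i_0+2R$. Every nonzero $M_\pi$ has the form

$$M_0^b\,\widehat A_w\,M_kM_0^a,\qquad 0\le a,b<R,\quad k\ge1 .$$

Here $\widehat A_w$ acts as $A_w$ on the first block and kills the others, and $w$ has total delay $L-a-b-1\ge i_0$. Conversely, every such expression is some $M_\pi$. Since $m$ is good, two facts follow.

- **(S1)** If $y$ is live, the vectors $M_\pi y$ positively span $\mathbb R^{nR}$.
- **(S2)** The matrix $-M^L$ is a nonnegative combination of the $M_\pi$. Hence, for some $c>0$, $(1+c)M^L$ is a convex combination of the matrices $M^L-M_\pi$.

Let $\mathcal R$ be the norm closure of $\{\lambda gv:\lambda>0,\ g\text{ a signal}\}$. It is invariant under signals. From (7) we also get:

- **(Z)** Let $\mathbf x\in\mathcal R$, and let $\mathbf x'$ be a limit of positive multiples of $M^j\mathbf x$ along a sequence $j\to\infty$. Then all $L_2$ limits of reparametrizations $\mathbf x'\circ\psi$, with $\psi(0)=0$, belong to $\mathcal R$.

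*Step 1: a jump.* The states $M^jv$ lie in a finite-dimensional space. After normalization, a subsequence converges to a nonzero $v'$ with values in $E$. Choose an $L_2$-Lebesgue point $s_0\in\,]0,1[$ with $y_0=v'(s_0)\ne0$.

Let $\psi$ be the three-piece affine homeomorphism of $[0,1]$ that maps $[\delta,1-\delta]$ onto $[s_0-\delta,s_0+\delta]$. Then $v'\circ\psi\to y_0$ in $L_2$ as $\delta\to0$. Smoothing $\psi$ and using (Z), we see that the constant state $y_0$ is in $\mathcal R$.

Reparametrization by $\psi(t)=t+1/2$ now gives a state with two values, $M^jy_0$ and $M^{j+1}y_0$. Their difference is a nonzero vector of $E$, by (ii).

*Step 2: amplifying the jump.* Let $\varrho=\rho(M)>0$, and let $a+1$ be the size of the largest Jordan block for eigenvalues of modulus $\varrho$. Then

$$|y|_*=\limsup_{j\to\infty}j^{-a}\varrho^{-j}\|M^jy\|$$

is a nonzero seminorm, and $|My|_*=\varrho|y|_*$.

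Suppose that a step state in $\mathcal R$ takes a value $y$ and, further right, a value $y+z$. Reparametrize so that all jumps lie in $[1/4,3/4]$ and these two steps contain $[1/3,1/2[$ and $[1/2+\delta^2,2/3]$. Then apply (8), with $\eta_\pi$ largest and $\delta$ small.

Slightly to the left of $1/2+\delta\eta_\pi$, the term $\pi$ reads the first step and all other terms read the second. The new step state therefore takes, in this order, values $y'$ and $y'+z'$, where

$$y'=M^{L+j}y,\qquad z'=(M^L-M_\pi)M^jz.$$

One $\delta$ serves for all $\pi$, so $\pi$ can be chosen after $j$.

If $z$ is live, (S1) allows us to obtain $|z'|_*>0$. By (S2), we can always obtain $|z'|_*\ge(1+c)\varrho^{L+j}|z|_*$, whereas $|y'|_*=\varrho^{L+j}|y|_*$. Starting from Step 1 and iterating, we make $|y|_*/|z|_*$ arbitrarily small.

Apply (Z) along a subsequence realizing $|z|_*$, and stretch the two steps over the two halves of $[0,1[$. Divide by $|z|_*$ and pass to a limit. We find in $\mathcal R$ a state equal to $0$ on the first half and to some $b\in E\setminus\{0\}$ on the second. Translation by $1/4$ turns it into a single interior pulse with a live value, on a zero background.

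*Step 3: multiplying the pulses.* Given finitely many separated pulses, use (7) to place them at fixed points of $]1/4,3/4[$ with width $\delta^2$. Then apply (8). A pulse of value $b$ becomes a group of separated pulses with values $M_\pi M^jb$.

If $b$ is live, this group positively spans $\mathbb R^{nR}$, by (S1). It then contains at least two live values, because the vectors that are not live form a proper subspace. Thus, for any $q$, the set $\mathcal R$ contains a state $\mathbf x$ made of separated pulses $b_1,\dots,b_J$, which form $q$ consecutive groups, each positively spanning $\mathbb R^{nR}$.

*Step 4: exact steering.* The case $F=X$ is trivial. Otherwise, let $f=(f_1,\dots,f_q)$ be a basis of the span of all scalar components of elements of $F^\perp$. The subspace

$$F_0=\Big\{\mathbf x:\int_0^1f(s)\otimes\mathbf x(s)\,ds=0\Big\}$$

is contained in $F$ and is invariant under $M$.

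There are $q$ Lebesgue points at which the values of $f$ form a basis of $\mathbb R^q$. Near each, there are infinitely many Lebesgue points with nearly the same value. Assigning one such cluster to each group, we find Lebesgue points $s_1<\dots<s_J$ in $]0,1[$ such that the tensors $f(s_i)\otimes b_i$ positively span $\mathbb R^q\otimes\mathbb R^{nR}$.

On the closed unit ball of that space, there are then strictly positive affine functions $\alpha_i$ with $\sum_i\alpha_i(u)f(s_i)\otimes b_i=u$. Choose diffeomorphisms $\psi_u$ fixing $0$, continuous in $u$ for the $C^1$ topology, that map $[s_i,s_i+\delta\alpha_i(u)]$ onto the $i$-th pulse. For small $\delta$,

$$\sup_{\|u\|\le1}\Big\|\,\delta^{-1}\!\int_0^1f\otimes(\mathbf x\circ\psi_u)-u\,\Big\|<1 .$$

Fix $\delta$. The inequality persists when $\mathbf x$ is replaced by a sufficiently close state $\lambda gv$. By Brouwer's theorem, the integral then vanishes for some $u$. Thus $(gv)\circ\psi_u\in F_0$, and a last signal (7) completes the proof. ∎

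### 4.4. Removing the unstable modes

Let $\|g\|_e$ be the distance from $g$ to the compact operators, and let $\rho_e(g)=\lim\|g^j\|_e^{1/j}$. Outside any disc centred at $0$ of radius greater than $\rho_e(g)$, the spectrum consists of finitely many eigenvalues of finite multiplicity [21].

**Proposition 3.** *Under the assumptions of Proposition 2, suppose that some signal satisfies $\rho_e(g)<e^{\beta|g|}$. Then, for every $\beta'>\beta$, some signal satisfies $\|g\|\le e^{\beta'|g|}$.*

*Proof.* Let $\mathcal S$ be the set of signals with $\rho_e(g)<e^{\beta|g|}$. For $g\in\mathcal S$, list the eigenvalue moduli exceeding $e^{\beta|g|}$, with multiplicity, as $e^{\lambda_1|g|}\ge e^{\lambda_2|g|}\ge\cdots$. Continue the sequence by $\lambda_i=\beta$, and put $\Lambda_k(g)=\lambda_1+\dots+\lambda_k$. Products of $i$ eigenvalues are eigenvalues of the exterior power $\wedge^ig$, so

$$\Lambda_k(g)\le\max_{0\le i\le k}\Big(\frac{\log\|\wedge^ig\|}{|g|}+(k-i)\beta\Big).\tag{9}$$

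Suppose that $\lambda_k>\lambda_{k+1}$. Let $X=V\oplus F$ be the corresponding spectral splitting, with $\dim V=k$. By Proposition 2, some signal $g'$ maps a nonzero vector of $V$ into $F$. The signal $g_j=g^jg'g^j$ belongs to $\mathcal S$ for large $j$.

Use an equivalent Hilbert norm that makes orthogonal the spectral subspaces of $g$ associated with the listed moduli and with the rest of the spectrum. Then

$$\|\wedge^ig^j\|\le e^{j|g|(\Lambda_i+o(1))}.$$

The operator $\wedge^kg^j$ preserves the line $\wedge^kV$ and its orthogonal complement. On the complement, its norm is at most $e^{j|g|(\Lambda_{k-1}+\lambda_{k+1}+o(1))}$. The compression of $\wedge^kg'$ to the line is the determinant of the compression of $g'$ to $V$, which is zero. Hence

$$\|\wedge^kg_j\|\le e^{j|g|(\Lambda_k+\Lambda_{k-1}+\lambda_{k+1}+o(1))}.$$

With (9), this gives

$$\Lambda_i(g_j)\le\Lambda_i(g)+o(1)\ \text{ for each }i,\qquad\Lambda_k(g_j)\le\Lambda_k(g)-\tfrac12(\lambda_k-\lambda_{k+1})+o(1).\tag{10}$$

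Fix $\delta>0$. For large $q$, some $g\in\mathcal S$ satisfies $\Lambda_q(g)<q(\beta+\delta)$. Among these signals, choose one for which $\Lambda_1+\dots+\Lambda_q$ exceeds its infimum by less than $\delta/(2q)$. The infimum is finite, since $\Lambda_k\ge k\beta$.

By (10), $\lambda_k-\lambda_{k+1}<\delta/q$ for all $k<q$. Therefore $\lambda_1<\lambda_q+\delta<\beta+2\delta$. If $\beta+2\delta<\beta'$, a high power of $g$ has the required norm. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, let $\mu'<\mu_*$ and $\varepsilon>0$. There is a modulation $d^0$ of size at most $\varepsilon/2$, with some period $T_0$, such that $\|U_{d^0}(T_0,0)\|\le e^{-\mu'T_0}$.*

*Proof.* Take $\mu'<\mu''<\mu_*$, and reduce $\varepsilon$ below the $\varepsilon_0$ of Proposition 1 for $\mu''$. Choose $hm$ by Lemma 2. Apply Proposition 1 with $d=hm-r$, $\kappa=\varepsilon/4$ and a large $T\in h\mathbb N$. It gives a signal with $\|g\|_e\le C_0e^{-\mu''T}$. Now apply Proposition 3 with $-\mu''<\beta<\beta'=-\mu'$. Repeat the resulting signal periodically and add the constant $hm-r$. ∎

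## 5. Robustness under delay errors

*Proof of Theorem 2(a).* Choose $\mu<\mu'<\mu''<\mu_*$. We may assume that $\varepsilon$ is below the $\varepsilon_0$ of Proposition 1 for $\mu''$. Take $d^0$ from Corollary 1, and a multiple $T\ge R+2$ of $T_0$ such that

$$C_0e^{-\mu''T}\le\vartheta:=e^{-\mu'T}.$$

On $J$ successive intervals of length $T$, add to $d^0$ independent translates of $\kappa_1\xi^T,\dots,\kappa_J\xi^T$, where $\varepsilon/2\ge\kappa_1\ge\dots\ge\kappa_J>0$. Fix an error of size at most $\eta_0\le\kappa_J$, and let $U_i$ be the evolution operator on the $i$-th interval.

By Proposition 1, with probability at least $1-J\alpha$, we have for all $i$

$$U_i=S_i+K_i,\qquad\|S_i\|\le\vartheta,\qquad\|K_i\|\le C_T,\qquad\|K_i\|_{X\to BV}\le B_i .$$

Here $B_i$ depends on $\kappa_i$, $\alpha$ and $T$, but not on the error or on the other $\kappa$'s. Write

$$U_J\cdots U_1=S_J\cdots S_1+\sum_{i=1}^JU_J\cdots U_{i+1}K_iS_{i-1}\cdots S_1 .$$

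Use (4) to replace $U_J\cdots U_{i+1}$ by $U_{d^0}(T,0)^{J-i}$. We obtain

$$\|U_J\cdots U_1\|\le\vartheta^J+JC_T\vartheta^{J-1}+C_{J,T}\sum_{i<J}B_i\,\kappa_{i+1}^{1/2}.$$

We choose the parameters in the following order.

1. Choose $J$ so that the first two terms total at most $\frac14e^{-\mu JT}$.
2. Choose $\alpha<1/J$ so that the exceptional event contributes at most $\frac12e^{-\mu JT}$ to the expected norm. This is possible because the $U_i$ are uniformly bounded.
3. Choose $\kappa_1,\kappa_2,\dots,\kappa_J$ successively so that the last term is at most $\frac14e^{-\mu JT}$.

Then $\mathbb E\|U_J\cdots U_1\|\le e^{-\mu JT}$, uniformly in the error. Independent repetition of this block shows that $\mu$ is achievable.

For constant errors, Proposition 1 gives the decompositions simultaneously for all $\eta$. So one realization of the block satisfies $\|U_J\cdots U_1\|\le e^{-\mu JT}$ for all constant errors of size at most $\eta_0$. Its periodic repetition is the required deterministic modulation. ∎

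Some limits of these results should be noted. The construction is an existence proof, and its modulations are only $C^1$. If (1) has an exponentially growing mode and $\mu\ge0$, then (4) forces the constant $C$ in Theorem 2(a) to tend to infinity as $\varepsilon\to0$. The necessity of (i) uses time-varying errors, and is not claimed for constant errors alone.

## Appendix. Proof of Proposition 1

The cutoff affects only the first and last units of time, whose evolution operators are bounded on $X$ and on $BV$. We therefore ignore it. No estimate below depends on the position of the time window.

By (5), after a change of basis, there is $\lambda<1$ such that the matrices $\lambda^{-1}e^{\mu r_k}A_k$ form a column contraction. Until the last step we denote these matrices by $A_k$. Thus $\sum A_k^\top A_k\le I$, and

$$\|A_w\|\le1,\qquad\sum_{|w|=l}\|A_w\|^2\le n.\tag{11}$$

Put $\mathcal A=\sum A_kT_k$, for the delays $r+d+\eta+\kappa\xi$.

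Fix $p\ge1$. We take $\varepsilon_0$ small in terms of $p$. In particular, all compositions of at most $2p$ maps $\phi_k^{\pm1}$ have slopes in $[2^{-1/20},2^{1/20}]$, even when levels are removed from (6). Until the last step, constants $C$ without a subscript depend only on $n$ and $N$. All estimates are uniform in $d$ and $\eta$.

Let $E_j$ be averaging over dyadic intervals of length $2^{-j}$. Put $Q_j=I-E_j$ and $\Delta_j=E_{j+1}-E_j$. For $T_\phi f=f\circ\phi$ with $\frac12\le\phi'\le2$, and for $i\ge j$,

$$\|Q_iT_\phi E_j\|\le C2^{-(i-j)/2},\qquad\|E_jT_\phi Q_i\|\le C2^{-(i-j)/2}+C\|\phi'-1\|_\infty.\tag{12}$$

The first bound holds because only cells containing a jump of $T_\phi E_jf$ contribute. The second follows by duality, since $T_\phi^*=(\phi^{-1})'\,T_{\phi^{-1}}$.

### A.1. Coincidences along orbits

Consider the Cayley tree of the free group on $1,\dots,N$, with directed edges $g\to gk$ labelled $k$. Given a root position $t_e$, define positions by $t_{gk}=\phi_k(t_g)$.

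A *quotient* of a finite subtree is obtained by identifying vertices, then merging edges with the same label, source and target. Its *rank* is the number of edges outside a spanning tree. A reduced word always traces a non-backtracking path in a quotient.

**Lemma 3.** *Let $D\ge1$, let $u$ be large in terms of $\kappa$ and $N$, and let $V\le u^3$. With probability at least $1-2^{-Du^2}$, every subtree containing $e$ with at most $V$ vertices has a quotient such that:*

- *its rank is at most $4D+CV/u$;*
- *identified vertices have positions within $2^{-u^2}$;*
- *vertices with positions within $2^{-3u^2}$ are identified.*

*This remains true if a level above $2u^2$ is removed from (6).*

*Proof.* Put $l_i=u^2+iu$ and $\delta_i=2^{-l_i}$. For $0\le i<u$, let $\phi_k^{[i]}$ retain only the levels below $l_{i+1}$. It differs from $\phi_k$ by at most $\delta_{i+1}$.

Let $\Gamma_i$ be the graph on $\delta_{i+1}\mathbb Z$ with an edge $y\to y'$ labelled $k$ whenever $|\phi_k^{[i]}(y)-y'|\le7\delta_{i+1}$. Its degree is at most $C$. An edge is *isolated* in a set of edges if its source is more than $2\delta_i$ away from the sources of the other edges with the same label.

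Consider a connected subgraph of $\Gamma_i$, with at most $V$ edges, that contains the grid point just below $t_e$. Add edges of $\Gamma_i$ between its vertices, each isolated in the union. Let $Z_i$ be the largest possible number of added edges.

Condition on the levels below $l_i$, and fix a candidate configuration. For each added edge, select a coefficient of level $l_i$ whose bump is at least $1/2$ at the source. It affects no other edge of the configuration. Given all unselected coefficients, the added edges are present independently, each with probability at most $14\delta_{i+1}/(\kappa a_{l_i})$.

The graph $\Gamma_i$ contains at most $C^V$ rooted connected subgraphs of the allowed size. Summing over candidates gives, conditionally,

$$\mathbb P(Z_i\ge z)\le C^V\Big(\frac{14N(V+1)^2\delta_{i+1}}{\kappa a_{l_i}}\Big)^z\le C^V2^{-uz/2}.$$

The variable $Z_i$ depends only on the levels below $l_{i+1}$. Successive conditioning gives $\mathbb E\,2^{u\sum Z_i/4}\le(2C^V)^u$. With the stated probability, therefore, $\sum_iZ_i\le4Du+CV$.

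Now take a subtree and sort its positions. For each $i$, form classes by cutting at the consecutive gaps exceeding $\delta_{i+1}/V$. The classes have diameter at most $\delta_{i+1}$, and both distance requirements hold. Round one member of each class down to the grid, using $t_e$ for the root class. This maps the quotient into $\Gamma_i$.

Let $c_i$ count the consecutive gaps in $]\delta_{i+1}/V,12\delta_i]$. Then $\sum_ic_i\le3V$.

The edges with a given label are ordered monotonically in both source and target. If two consecutive ones have rounded sources within $2\delta_i$, a counted gap separates their sources or their targets. Each gap serves at most twice per label. Hence at most $4Nc_i$ edges fail to be isolated.

Using a spanning tree, we see that the rank is at most $Z_i+4Nc_i$. Averaging over $i$ finishes the proof. ∎

### A.2. Counting walks

Consider words $W=w_1^{-1}w_2\cdots w_{2j-1}^{-1}w_{2j}$, where each block $w_i$ is a positive word of length $p$. Put $L=2pj$ and $b=\lceil\log^2j\rceil$, and fix $C_1\ge1$. Call $W$ *doubled* if the subtree that it visits has a quotient $H$ with these properties:

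- **(a)** The rank is at most $j^{2/3}$.
- **(b)** The walk crosses every edge at least twice.
- **(c)** For any two vertices and any sequence of $b$ signs with $s$ sign changes, at most $C_1^{s+1}$ reduced words with these signs label a path from the first vertex to the second.

**Lemma 4.** *For large $j$, the sum of $\prod_i\|A_{w_i}\|$ over doubled words is at most $(CC_1p^5)^{2j}$.*

*Proof.* We encode $W$ by combinatorial data and at most $9j$ strings of letters. Each string will be used at least twice by the walk.

Let $\gamma$ be the geodesic in the tree between the ends of the walk. Each block consists of a run toward $\gamma$, a run along $\gamma$, and a run away from $\gamma$, any of which may be empty. Record their lengths and the direction along $\gamma$. There are at most $(2(p+1)^2)^{2j}$ choices.

Outward steps are retraced in stack order. Each inward run splits at most one piece on the stack. So the outward steps form at most $4j$ pieces, each traversed within one block and retraced within another. Record their labels as strings. The stack is now known at every time.

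Obtain the *core* of $H$ by repeatedly deleting leaves other than the images of the ends of $\gamma$. Its *nodes* are these images and its vertices of degree at least three. They divide the core into at most $3\operatorname{rank}H+3$ *chains*. The image of $\gamma$ is a succession of whole chains.

Cut the chains used by $\gamma$ at the ends of all runs along $\gamma$. This gives at most $5j$ segments, each of constant sign and of length at most $p$. If a segment is crossed at least twice by runs along $\gamma$, record its label as a string.

By (b), every edge of a remaining segment is also crossed by an outward step. At that time the stack projects to a non-backtracking path with both ends in the core, so this path lies in the core. It starts at a node, since it starts at an end of $\gamma$ or branches off from $\gamma$. It therefore enters the chain in question through one of its ends.

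For each end of each used chain, record the time and depth of the deepest such incursion. These pointers recover the labels of all remaining segments.

The pointers, the incidences and lengths of the used chains, and the starting node have $(L+2)^{O(j^{2/3})}\le2^j$ possibilities. The lengths, signs and status of the segments have at most $(4p+1)^{5j}$. With the strings, these data determine the labelled image of $\gamma$.

The signs of $\gamma$ are already known, and change at most $2j$ times. Cut $\gamma$ into pieces of length $b$. By (c), the number of reduced words with these signs that can be read in this labelled graph, from the starting node, is at most

$$N^b\big((L+1)C_1\big)^{L/b}C_1^{2j}\le(2C_1)^{2j}.$$

Record the index of $\gamma$ among them. This determines $W$.

By submultiplicativity and (11), $\prod_i\|A_{w_i}\|$ is at most the product of $\|A_w\|^2$ over the recorded strings $w$. Their lengths are fixed by the data, so the sum over the strings is at most $n^{9j}$. Multiplying the bounds proves the lemma. ∎

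### A.3. One frequency band

Let $\mathcal I$ be a bounded interval with integer ends containing the time window.

**Lemma 5.** *For fixed $d,\eta$, and for $j$ large in terms of $p,\kappa,|\mathcal I|$,*

$$\mathbb P\big(\|\mathcal A^p\Delta_j1_{\mathcal I}\|>Cp^5\big)\le2^{-(3N+1)j}.$$

*Proof.* Put $l=\lfloor j/2\rfloor$ and $Q=Q_{\lfloor3j/4\rfloor}$. Let $\mathbb E_*$ average over level $l$ only, and let $\phi_k^*$ be $\phi_k$ with that level removed.

*Centering.* The operator $\mathbb E_*T_k$ averages $f$ around $\phi_k^*(t)$ against a density supported in $[-a,a]$, of variation at most $2/a$, where $a=\kappa a_l$. By Cauchy–Schwarz,

$$\|(\mathbb E_*T_k)Q\|^2\le C2^{-3j/4}/a\longrightarrow0.$$

Put $Y_k=(T_k-\mathbb E_*T_k)Q$ and $\mathcal Y=(\sum A_kY_k)^p$. Then $\mathbb E_*Y_k=0$, and $\|Y_k\|^p\le2$ for large $j$. Telescoping and using the second bound of (12), we get

$$\|(\mathcal A^p-\mathcal Y)\Delta_j\|\le C_p\varepsilon_0+o(1)\le1.$$

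*Geometry.* Apply Lemma 3 to the maps $\phi^*_k$, with $D=40(3N+4)$, for the two choices

$$(u,V)=(\lfloor\sqrt j/3\rfloor,\ L+1),\qquad(u,V)=(\lfloor\sqrt j/6\rfloor,\ b^2+1).$$

Use as roots all points of $2^{-j}\mathbb Z$ within $L(1+\max r_k)+1$ of $\mathcal I$. There are at most $2^{2j}$ of them. All conclusions hold on an event $\Omega$, independent of level $l$, whose complement has probability at most $2^{1-(3N+2)j}$.

On $\Omega$, the first choice gives, for each $W$ rooted at a grid point of $\mathcal I$, a quotient $H$ satisfying (a). We check (c).

Let $\mathcal G$ be the set of words counted in (c). Start them from a grid point next to the initial class. Classes of $H$ have diameter at most $2^{-j/10}$, so the final positions differ by at most $C2^b2^{-j/10}\le2^{-j/12}$.

Take any $b$-tuple of words of $\mathcal G$. By the second choice, the tree of their prefixes has a quotient of rank at most $4D+1$ in which all their final vertices coincide. This quotient consists of at most $C$ chains, each of length at most $b$. There are at most $C^b$ such labelled rooted graphs.

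They have no directed cycle, because each edge decreases time by more than the diameter of a class. A run of constant sign therefore visits each node at most once, and has at most $C$ possibilities from a given vertex. Counting the tuples gives

$$|\mathcal G|^b\le C^bC^{(s+1)b}.$$

This is (c), with $C_1$ depending only on $N$.

*Trace.* Let $\Pi=\Delta_j1_{\mathcal I}$. By Jensen's inequality,

$$\|\mathcal Y\Pi\|^{2j}\le\operatorname{tr}\Pi(\mathcal Y^*\mathcal Y)^j\Pi.$$

Expand the right side in the Haar basis and in words $W$. The operator $Y_k$ corresponds to the letter $k^{-1}$, and $Y_k^*$ to the letter $k$.

Root the walk at the left end of the support of the Haar function. At each step, the function stays supported within

$$\sigma=CL\,2^{j/20}2^{-l}\le2^{-2j/5}$$

of the position of the walk. Each factor thus involves only coefficients of level $l$ located within $C\sigma$ of the source of its edge.

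Suppose that an edge of $H$ is crossed only once. Its source is more than $2^{-j/3-1}$ away from the source of every other step with the same label. The corresponding localized factor is then conditionally independent of the others and has mean zero. So only doubled words contribute.

On $\Omega$, Lemma 4 now gives

$$\mathbb E_*\|\mathcal Y\Pi\|^{2j}\le n|\mathcal I|\,2^j(Cp^5)^{2j}.$$

Markov's inequality, with a larger $C$, completes the proof. ∎

### A.4. Summation over the bands

Apply Lemma 5 to a net of constant errors $\eta$ with mesh $2^{-3j}$. Unit vectors in the range of $\Delta_j1_{\mathcal I}$ have $BV$ norm $O(2^j)$. As in (4), passing from the net to any $\eta$ costs $O(2^{-j/2})$. Hence there is a deterministic $j_1$ such that, with probability at least $1-\alpha$,

$$\|\mathcal A^p\Delta_j1_{\mathcal I}\|\le Cp^5\qquad\text{for all }j\ge j_1\text{ and all }\eta .$$

Let $f=\sum f_i$ be supported in $\mathcal I$, where $f_i=\Delta_if$ and the indices $i\ge j_1$ lie in one residue class modulo $q$. The cross terms in $\|\mathcal A^pf\|^2$ are sums, over $|v|=|w|=p$, of

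$$2\sum_i\int\langle G_i,f_i\rangle\,J,$$

where

$$G_i=A_w^\top A_v(E_if)\circ\phi_v\circ\phi_w^{-1},\qquad J=(\phi_w^{-1})'.$$

By (12) and Young's inequality, the parts $Q_iG_i$ contribute at most $C2^{-q/2}\|f\|^2$.

For the parts $E_iG_i$, we may replace $J$ by $\Delta_iJ$. Put $\Phi=(\sup_i\|E_if\|)\circ\phi_v\circ\phi_w^{-1}$, with the norm taken pointwise. Then $\|E_iG_i\|\le E_i\Phi$ pointwise, and $\|\Phi\|_{L_2}\le C\|f\|$ by Doob's inequality. The dyadic Carleson embedding theorem gives

$$\sum_i\|(E_i\Phi)\,\Delta_iJ\|_{L_2}^2\le4\|J-1\|_\infty^2\|\Phi\|_{L_2}^2.$$

These parts therefore contribute at most $Cp\varepsilon_0\|f\|^2$. Altogether,

$$\|\mathcal A^pf\|^2\le C\big(p^{10}+N^{2p}(2^{-q/2}+p\varepsilon_0)\big)\|f\|^2.$$

Take $q=\lceil4p\log_2N\rceil+1$ and $\varepsilon_0$ small. Summing over the residue classes, we obtain

$$\|\mathcal A^pQ_{j_1}1_{\mathcal I}\|\le Cp^6.$$

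We now return to the original matrices. Choose $p$ with $Cp^6\lambda^p\le1/4$, and then $\varepsilon_0$ so small that also $\|\mathcal A_\mu^p-\lambda^p\mathcal A^p\|\le1/4$. Inserting $Q_{j_1}+E_{j_1}$ gives $\mathcal B^p=S_0+K_0$. Here $\|S_0\|\le1/2$, and $K_0$ maps $L_2$ into $BV$ with a deterministic bound.

The solution of (3) is

$$y=(I-\mathcal B^p)^{-1}(I+\mathcal B+\dots+\mathcal B^{p-1})f,$$

and

$$(I-\mathcal B^p)^{-1}=(I-S_0)^{-1}+(I-\mathcal B^p)^{-1}K_0(I-S_0)^{-1}.$$

The first term has norm at most $2$, independently of $T$. The second maps $L_2$ into $BV$ with a bound depending only on $j_1$, $T$ and the fixed data, because $\mathcal B$ is nilpotent and bounded on $BV$. Multiplying by $e^{-\mu t}$ and restricting to $[T-R,T[$ gives $S$ and $K$. ∎
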